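# A short proof of the same growth of FB and NR symmetric cone complementarity functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bi, Pan and Chen (Optim Lett 6:153–162, 2012) proved that, in a simple Euclidean Jordan algebra, the norm of the Fischer–Burmeister (FB) function lies between $2-\sqrt2$ and $2+\sqrt2$ times the norm of the natural residual (NR) function. We give a shorter proof, valid in every Euclidean Jordan algebra. Subtracting the value of either function from both of its arguments moves them into the cone, and the theorem follows from one inner product comparing the two resulting pairs. The only background needed is the spectral theorem and the self-duality of the cone.

**Keywords** Symmetric cone · Fischer–Burmeister function · Natural residual · Complementarity gap

## 1 Introduction

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathbb A=(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$, and write $\|\cdot\|$ for the induced norm. Call a pair $(a,b)$ *complementary* if $a,b\in\mathcal K$ and its *gap* $\langle a,b\rangle$ is zero. For mappings $F,G:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for a point $\zeta$ at which $(F(\zeta),G(\zeta))$ is complementary.

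The failure of complementarity is commonly measured by the natural residual (NR) function or the Fischer–Burmeister (FB) function,

$$\phi_{\rm NR}(x,y):=x-(x-y)_+,\qquad \phi_{\rm FB}(x,y):=x+y-(x^2+y^2)^{1/2}. \tag{1}$$

Here $(\cdot)_+$ is the metric projection onto $\mathcal K$, and the square root is taken in $\mathcal K$. Error bounds are usually stated for $\phi_{\rm NR}$, while many algorithms minimize the merit function

$$\Psi_{\rm FB}(\zeta):=\tfrac12\|\phi_{\rm FB}(F(\zeta),G(\zeta))\|^2;$$

see [3,5] for background. The two measures are linked by the inequality

$$(2-\sqrt2)\|\phi_{\rm NR}(x,y)\|\le\|\phi_{\rm FB}(x,y)\|\le(2+\sqrt2)\|\phi_{\rm NR}(x,y)\|\qquad\forall x,y\in\mathbb V. \tag{2}$$

Tseng proved (2) for real numbers [9, Lemma 3.1], and later asked whether such a comparison holds for symmetric matrices [10]. Bi, Pan and Chen [2, Theorem 3.1] answered the question by proving (2) in all simple Euclidean Jordan algebras. Theirs is the only proof in this generality that we know. They use the classification of simple algebras to separate the spin and matrix cases. In each case they express $\phi_{\rm NR}$ through $|x-y|$ and rearrange an inequality between squared norms until an auxiliary order inequality applies. They deduce that order inequality from the monotonicity of the square root, which they quote from [7, Proposition 8].

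In this paper we prove (2) by regarding $g=\phi_{\rm NR}(x,y)$ and $f=\phi_{\rm FB}(x,y)$ as *shifts*. Both pairs

$$(x-g,\;y-g)\qquad\text{and}\qquad(x-f,\;y-f)$$

lie in $\mathcal K\times\mathcal K$. The first has gap $0$, and the second has gap $\frac12\|f\|^2$. They differ by $g-f$ in each coordinate, so self-duality gives $\|g-f\|^2\le\frac12\|f\|^2$. The triangle inequality then yields (2). The proof has no cases, and the one order relation it needs is verified directly. For Lipschitz mappings with the jointly uniform Cartesian $P$-property, the same comparison of pairs gives a global error bound for a solvable SCCP.

The individual ingredients are familiar. Lemma 3.1(a) below is a form of the monotonicity of the square root, and its proof adapts the classical eigenvector argument for matrices (see, e.g., [1, Proposition 2.1]). For real numbers, Lemma 3.1(b) is the old identity $(x+y-z)^2=2(z-x)(z-y)$ for the sides of a right triangle. Discarding two cross terms, as in Proposition 3.1, is a standard step in complementarity theory; a recent instance on the nonnegative orthant is [8, Appendix E.2]. Our contribution is to observe that this step, applied to the two shifted pairs, proves (2) with its best constants.

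## 2 Preliminaries

We collect the facts used below; the standard reference is [6]. A *Euclidean Jordan algebra* is a finite-dimensional real inner product space $\mathbb V$ with a commutative bilinear product $\circ$ such that

$$u\circ(u^2\circ v)=u^2\circ(u\circ v),\qquad\langle u\circ v,w\rangle=\langle v,u\circ w\rangle\qquad\forall u,v,w\in\mathbb V,$$

where $u^2=u\circ u$. We assume $\mathbb V\neq\{0\}$ and denote the unit by $e$, so that $\langle u\circ v,e\rangle=\langle u,v\rangle$. The algebra need not be simple, and the inner product need not be the trace form.

The cone $\mathcal K=\{u^2:u\in\mathbb V\}$ is self-dual [6, Theorem III.2.1]. In particular,

$$\langle u,v\rangle\ge0\qquad\forall u,v\in\mathcal K. \tag{3}$$

**Theorem 2.1** (Spectral theorem, [6, Theorem III.1.2]) *Every $u\in\mathbb V$ can be written as $u=\sum_j\lambda_jc_j$, where the eigenvalues $\lambda_j$ are real, $c_j^2=c_j\neq0$, $c_i\circ c_j=0$ for $i\ne j$, and $\sum_jc_j=e$.*

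The idempotents $c_j$ lie in $\mathcal K$ and are mutually orthogonal. They satisfy

$$u\circ c_j=\lambda_jc_j,\qquad\langle u,c_j\rangle=\lambda_j\|c_j\|^2. \tag{4}$$

The element $u$ lies in $\mathcal K$ exactly when all $\lambda_j\ge0$, and then $u^{1/2}=\sum_j\sqrt{\lambda_j}\,c_j$. For every $u$ we have $u_+=\sum_j\max\{\lambda_j,0\}c_j$. Hence $u=u_+-(-u)_+$, and the pair $(u_+,(-u)_+)$ is complementary.

## 3 Main result

We first describe the pair obtained by subtracting the value of the FB function from its two arguments.

**Lemma 3.1** *Let $x,y\in\mathbb V$ and $f=\phi_{\rm FB}(x,y)$. Put $p=x-f$ and $q=y-f$. Then*

(a) *$p,q\in\mathcal K$;*

(b) *$\langle p,q\rangle=\frac12\|f\|^2$.*

*Proof* Let $z=(x^2+y^2)^{1/2}\in\mathcal K$, so that $p=z-y$ and $q=z-x$.

(a) Let $\lambda$ be an eigenvalue of $p$, with idempotent $c$. Since $x^2=z^2-y^2=p\circ(2z-p)$, relations (3) and (4) give

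$$0\le\langle x^2,c\rangle=\langle2z-p,\;p\circ c\rangle=2\lambda\langle z,c\rangle-\lambda^2\|c\|^2.$$

As $\langle z,c\rangle\ge0$, the right side would be negative if $\lambda<0$. Thus $p\in\mathcal K$, and by symmetry $q\in\mathcal K$.

(b) Using $z^2=x^2+y^2$, we have

$$f^2=(x+y-z)^2=2z^2-2z\circ(x+y)+2x\circ y=2\,p\circ q.$$

Take the inner product with $e$. □

**Proposition 3.1** *Let $x,y\in\mathbb V$ and $f=\phi_{\rm FB}(x,y)$. For every complementary pair $(a,b)$,*

$$\langle x-a-f,\;y-b-f\rangle\le\tfrac12\|f\|^2.$$

*Proof* By $\langle a,b\rangle=0$, Lemma 3.1 and (3), the left side is

$$\langle p-a,\;q-b\rangle=\langle p,q\rangle-\langle p,b\rangle-\langle a,q\rangle\le\langle p,q\rangle=\tfrac12\|f\|^2.\qquad\square$$

The main theorem is the case in which $(a,b)$ is the pair shifted by the natural residual.

**Theorem 3.1** *In every Euclidean Jordan algebra,*

$$(2-\sqrt2)\|\phi_{\rm NR}(x,y)\|\le\|\phi_{\rm FB}(x,y)\|\le(2+\sqrt2)\|\phi_{\rm NR}(x,y)\|\qquad\forall x,y\in\mathbb V.$$

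*Proof* Let $f=\phi_{\rm FB}(x,y)$ and $g=\phi_{\rm NR}(x,y)$. The pair $(x-g,\,y-g)=((x-y)_+,(y-x)_+)$ is complementary, so Proposition 3.1 gives

$$\|g-f\|^2\le\tfrac12\|f\|^2. \tag{5}$$

By the triangle inequality, $(1-\frac1{\sqrt2})\|f\|\le\|g\|\le(1+\frac1{\sqrt2})\|f\|$. This is the assertion, since $(1\pm\frac1{\sqrt2})^{-1}=2\mp\sqrt2$. □

*Remark 3.1* Both constants are best possible in every algebra. For $x=y=e$ we get $g=e$ and $f=(2-\sqrt2)e$. For $x=y=-e$ we get $g=-e$ and $f=-(2+\sqrt2)e$. The best constants for *squared* norms are therefore $(2\mp\sqrt2)^2$. The squares are omitted in the introduction of [2] and in the proof of its Theorem 3.2, although its Theorem 3.1 is stated correctly.

*Remark 3.2* On expansion, (5) is equivalent to $\|f-2g\|^2\le2\|g\|^2$, which is inequality (10) of [2]. The classification could also be removed from [2], because the computation given there for spin algebras extends to the other algebras. That route would still need the representation of $\phi_{\rm NR}$ through $|x-y|$, the order inequality

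$$2(x^2+y^2)^{1/2}-(x+y)-|x-y|\in\mathcal K,$$

and the rearrangements [2, (11)–(12)] that connect them. Here the gap identity and the cross-term estimate take the place of these steps.

We close with an error bound of the type given in [2, Theorem 3.2]. It comes from another choice of $(a,b)$ in Proposition 3.1, so no separate error bound for $\phi_{\rm NR}$ is needed. Let $\mathbb A=\mathbb A_1\times\cdots\times\mathbb A_m$ be an orthogonal product of Euclidean Jordan algebras, and let subscripts denote components.

**Definition 3.1** (see [4] and [2, Definition 3.1]) The mappings $F,G$ have the *jointly uniform Cartesian $P$-property* with modulus $\rho>0$ if

$$\max_{1\le i\le m}\langle F_i(\zeta)-F_i(\xi),\;G_i(\zeta)-G_i(\xi)\rangle\ge\rho\|\zeta-\xi\|^2\qquad\forall\zeta,\xi\in\mathbb V.$$

**Theorem 3.2** *Let $F,G$ have this property with modulus $\rho$, and let them be Lipschitz on $\mathbb V$ with constants $L_1,L_2>0$. If $\zeta^*$ solves the SCCP, then, with $L=L_1+L_2$,*

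$$\frac1{2L^2}\Psi_{\rm FB}(\zeta)\le\|\zeta-\zeta^*\|^2\le\frac{2L^2}{\rho^2}\Psi_{\rm FB}(\zeta)\qquad\forall\zeta\in\mathbb V.$$

*Proof* Put $f=\phi_{\rm FB}(F(\zeta),G(\zeta))$, $u=F(\zeta)-F(\zeta^*)$, $v=G(\zeta)-G(\zeta^*)$ and $\delta=\|\zeta-\zeta^*\|$. Then $\|u\|+\|v\|\le L\delta$. Each pair $(F_i(\zeta^*),G_i(\zeta^*))$ is complementary, since the gaps of these pairs are nonnegative and sum to zero. Proposition 3.1 in $\mathbb A_i$ gives $\langle u_i-f_i,v_i-f_i\rangle\le\frac12\|f_i\|^2$, that is,

$$\langle u_i,v_i\rangle+\tfrac12\|f_i\|^2\le\langle f_i,\,u_i+v_i\rangle. \tag{6}$$

Hence $\rho\delta^2\le\max_i\langle u_i,v_i\rangle\le L\delta\|f\|$, and so $\rho\delta\le L\|f\|$.

Summing (6) over $i$ and completing the square gives $\|f-u-v\|^2\le\|u\|^2+\|v\|^2$. Therefore $\|f\|\le2(\|u\|+\|v\|)\le2L\delta$. Both assertions now follow from $\|f\|^2=2\Psi_{\rm FB}(\zeta)$. □
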